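# REPLAY AND FREEZE: THE SAMPLE–MEMORY TRADE-OFF FOR LEARNING A COMMON CENTER UNDER REAL CONCEPT DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner with limited memory usually decides what to keep by using what it has already learned. We bound the value of this freedom under real concept drift. Labels are binary, the input distribution is known and finitely supported, and the regression functions of the tasks stay within $\delta$ of their average, a common center in a class $\mathcal F$. Suppose that there are at least logarithmically many tasks, and that $\mathcal F$ fits inside the drift radius and satisfies a mild norm comparison. We bound the minimax error from both sides by one modulus of continuity, evaluated at two thresholds. For finite $\mathcal F$, it follows that the error of any learner is matched within a factor of two by a label-blind replay buffer together with running sums of features frozen before learning starts. Samples and memory grow by $\delta^{-2}\log|\mathcal F|$ times logarithmic factors, and computation is unrestricted. For depth-$k$ staircase polynomials in $p$ variables, we determine the minimax error up to factors polynomial in $k$, $1/\delta$ and logarithms. With $M$ words of memory it stalls near $M^{-1/2}$ for about $\binom pk$ examples, although $O(k)$ words give the parametric rate on a stationary stream after a polynomial burn-in.

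## 1 INTRODUCTION

On a stationary stream, a learner with little memory can use early data to decide what to measure in later data. It finds a relevant feature, starts tracking it, and loses little by having ignored it before. On a non-stationary stream the ignored examples cannot be replaced. Continual learning (CL) methods respond by storing examples (Chaudhry et al., 2019), or by storing a summary that enters later training as a penalty (Kirkpatrick et al., 2017). Many methods adapt what they store to the current model. In experiments, however, it has proved hard to beat retraining on a simple buffer (Prabhu et al., 2020) or fitting on fixed random features (Prabhu et al., 2024).

Our starting point is the work of Anonymous (n.d.) on real concept drift, where the input distribution is fixed and the true models move around a common center. That paper combines a buffer with a penalty. With $p$ parameters, $T$ tasks of size $n$ and $M$ stored examples, its error bound contains a term of order $\sqrt{p/(n+M)}$, while joint training has rate $\sqrt{p/(nT)}$. How much of this gap can any bounded-memory learner close? Is a mechanism beyond a buffer and a penalty ever needed? We study both questions for model classes that need not be linear, convex or smooth.

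**Problem formulation** Let $\mu$ be a known distribution with finite support $\mathcal X$. No bound below depends on $|\mathcal X|$. Task $t\in[T]$ supplies $n$ examples with $x\sim\mu$, $y\in\{-1,1\}$ and $\mathbb E[y\mid x]=\eta_t(x)$. The functions $\eta_t$ are fixed in advance, and all $N=nT$ examples are independent. The pooled squared loss of a predictor $h$ is

$$\frac1T\sum_{t=1}^T\mathbb E_t\,(y-h(x))^2=\|h-\bar\eta\|^2+\text{const},\qquad \bar\eta=\frac1T\sum_{t=1}^T\eta_t. \tag{1}$$

We estimate $\bar\eta$, which lies in a known class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. Error is measured by an arbitrary pseudometric $\rho$, such as prediction error or parameter distance.

Put $\ell=\lceil\log_2N\rceil$. A *learner with budget $M$* processes the tasks in order. It may use unlimited computation, a free random seed, all $N$ inputs, and all labels of the current task. Of the earlier labels it retains only a state of at most $M\ell$ bits. A buffer of $M$ examples chosen by any rule, together with $M$ parameters of $O(\ell)$ bits each, has budget $O(M)$. The contributions are as follows.

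- We prove a lower bound against all such learners. It holds whenever $T\ge4\ell$ and the class fits inside the drift radius and satisfies a norm comparison (Assumption 2). The proof uses a hybrid argument in which the tasks act as the digits of a binary counter.
- We give an online estimator whose storage rule is fixed before any label is seen. Its error is governed by the same modulus as the lower bound (Theorem 1). For finite classes under the conditions above, it matches every learner up to a factor $\delta^{-2}\log|\mathcal F|$ and logarithms in samples and memory (Corollary 1).
- For staircase polynomials, a standard model of hierarchical feature learning, we obtain nearly matching rates (Corollary 2). Drift alone and bounded memory alone each cost little. Together they can increase the sample size exponentially.

**Notations** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $C$ denotes a sufficiently large one. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For vectors and operators, $\|\cdot\|$ is the Euclidean or operator norm. The sum of the $M$ largest eigenvalues of $K\succeq0$ is $\kappa_M(K)$. Throughout, $N\ge2$, $M\in[N]$ and $0<\delta\le1/2$.

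## 2 RELATED WORK

We discuss the theory of CL, memory-bounded learning, and linear sketching.

**Theory in continual learning** Knoblauch et al. (2020) connect optimal CL with perfect memory. Chen et al. (2022) construct PAC problems whose memory requirement grows linearly in the number of tasks. Peng and Risteski (2022) give an obstruction to proper CL with nonlinear features, and Xu (2027) quantifies the information needed to protect old regression tasks. These results concern exact optimality or particular families of problems. Our bounds apply class by class and treat samples and memory jointly.

**Memory-bounded learning** For stationary streams, memory is closely tied to statistical queries (Steinhardt et al., 2016; Gonen et al., 2020), and strong lower bounds are known (Garg et al., 2018; Pensia et al., 2027). Such bounds do not directly cover a class that is easy without drift. Adaptive statistical queries can be much stronger than non-adaptive ones (Kasiviswanathan et al., 2011), including for staircase functions (Joshi et al., 2024). In those separations, non-adaptivity is imposed on the learner. Here a similar restriction is derived from drift.

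**Linear sketching** The closest results in spirit convert turnstile streaming algorithms into linear sketches (Li et al., 2014; Hosseini et al., 2019; Jiang et al., 2026). They concern exact updates and use streams whose length grows with the ambient dimension, which here is $|\mathcal X|$. Such conversions can fail on short or bounded streams (Kallaugher and Price, 2020). Our argument handles noisy labels, uses $O(\log N)$ bounded tasks, and controls the number of samples.

Several ingredients are borrowed. These are the direct-sum argument with Hellinger distance (Bar-Yossef et al., 2004), trace bounds on the Fisher information of a short message (Barnes et al., 2020), moduli of continuity (Donoho and Liu, 1991), and estimation from random feature moments (Gribonval et al., 2021).

## 3 METHODOLOGY

### 3.1 FROZEN DESIGNS

**Assumption 1** (Common center)**.** *There is $f\in\mathcal F$ such that $\|\eta_t-f\|_\infty\le\delta$ for all $t\in[T]$, and $\bar\eta=f$.*

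The first condition is a function-space version of the $(0,\delta)$-relatedness used by Duan and Wang (2023) and Anonymous (n.d.). The second identifies the center as the minimizer of equation 1. Individual tasks need not lie in $\mathcal F$. We call such task sequences *admissible*.

The minimax error $\varepsilon^*(N,M)$, with $T$ understood, is the infimum of all $\varepsilon$ for which some learner with budget $M$ achieves $\mathbb P\{\rho(\hat f,f)\le\varepsilon\}\ge2/3$ on every admissible sequence.

A *design* is a pair $(P,r)$, consisting of a self-adjoint operator $P$ on $L^2(\mu)$ and a function $r:\mathcal X\to[0,1]$, such that

$$0\preceq P\preceq I,\qquad \operatorname{tr}P\le M,\qquad N\,\mathbb E\,r(x)\le M.$$

The operator is a fractional choice of $M$ features. The value $r(x)$ is the probability of storing an example with input $x$. Neither depends on labels. Define

$$\|g\|_{P,r}^2=\langle g,Pg\rangle+\mathbb E[r(x)g(x)^2]$$

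and the modulus

$$\Lambda_{\mathcal F}(u)=\inf_{(P,r)}\ \sup\big\{\rho(f,f'):\ f,f'\in\mathcal F,\ N\|f-f'\|_{P,r}^2\le u\big\}. \tag{2}$$

This is the largest distance between two centers that the best design fails to separate at signal level $u$.

### 3.2 A BUFFER WITH A FROZEN PENALTY

Let $\tau_x=\mathbf 1_{\{x\}}/\mu(x)$, so that $\langle g,\tau_x\rangle=g(x)$. Algorithm 1 turns a design into a learner.

---
**Algorithm 1** Replay with Frozen Features

1. **Input:** a design $(P,r)$ and a finite candidate set $\mathcal N$.
2. Let $\mathcal X_1=\{x:\langle\tau_x,P\tau_x\rangle>N\}$, and let $J$ be multiplication by $\mathbf 1_{\mathcal X\setminus\mathcal X_1}$. Put $P'=JPJ$ and $r'=\max\{r,\mathbf 1_{\mathcal X_1}\}$.
3. Put $q=\lceil CM\rceil$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_q$ in $L^2(\mu)$. Freeze the features $\phi_j=q^{-1/2}(P')^{1/2}\zeta_j$, and write $Ah=(\langle h,\phi_j\rangle)_{j\in[q]}$.
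4. **Initialize** $S=0\in\mathbb R^q$ and $\mathcal M=\emptyset$.
5. **For** each example $(x,y)$, set $S\leftarrow S+y\phi(x)/N$, and add $(x,y)$ to $\mathcal M$ with probability $r'(x)$.
6. **Output**
$$\hat f\in\arg\min_{h\in\mathcal N}\ \sum_{(x,y)\in\mathcal M}(y-h(x))^2+N\|S-Ah\|^2. \tag{3}$$

---

**Remark 1.** *In line 5, the buffer is capped at $200M$ examples. Feature values are capped at $C\sqrt N$ in absolute value and rounded to multiples of $1/N$. The state therefore consists of $O(M)$ examples and $O(M)$ numbers of $O(\ell)$ bits. The algorithm uses neither task boundaries nor discarded inputs.*

## 4 THEORETICAL GUARANTEE

Put $u_-=c_0\delta^2/\ell^6$, where $c_0>0$ is a small absolute constant fixed in the proof. The lower and upper bounds each use one further assumption.

**Assumption 2.** *There is a function $f_0$ with $\|f_0\|_\infty\le1/2$ such that all $f,f'\in\mathcal F$ satisfy*

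$$\|f-f_0\|_\infty\le\delta/4,\qquad \|f-f'\|_\infty\le\sqrt M\,\|f-f'\|+\sqrt{u_-}.$$

**Assumption 3.** *For some $d$ with $\ell\le d\le M$, there is a set $\mathcal N\subseteq\mathcal F$ of size at most $e^d$ such that every $f\in\mathcal F$ is within $N^{-1/2}$ of $\mathcal N$ in $L^2(\mu)$.*

The first part of Assumption 2 says that the drift can be as large as the uncertainty about the center. The second excludes very spiky differences, and holds automatically if $\mathcal F$ has sup-norm diameter at most $\sqrt{u_-}$. For a Lipschitz model with $p$ bounded parameters, $d$ is of order $p$ up to logarithms. Put $u_+=C_0d\ell$, where $C_0$ is a large absolute constant.

**Theorem 1** (Sample–memory trade-off)**.** *Consider task sequences satisfying Assumption 1.*

*(i) If Assumption 2 holds and $T\ge4\ell$, then*
$$\varepsilon^*(N,M)\ \ge\ \tfrac12\Lambda_{\mathcal F}(u_-).$$

*(ii) If Assumption 3 holds, then for every $\varepsilon>\Lambda_{\mathcal F}(u_+)$ there is a design with which Algorithm 1 achieves $\rho(\hat f,f)\le\varepsilon$ with probability at least $0.9$, for every $T$ and every admissible sequence of $N$ examples.*

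**Corollary 1** (Any learner can be frozen)**.** *Let $\mathcal F$ be finite with $|\mathcal F|\ge2$, let Assumption 2 hold, and let $T\ge4\ell$. Suppose some learner with budget $M$ has error at most $\varepsilon$ with probability at least $2/3$ on every admissible sequence. Then there is an integer*

$$\Gamma\le\delta^{-2}\log|\mathcal F|\cdot\operatorname{polylog}\big(N\delta^{-1}\log|\mathcal F|\big)$$

*such that Algorithm 1, with a suitable design and budget $O(\Gamma M)$, has error at most $2\varepsilon$ with probability at least $0.9$ on every admissible sequence of $\Gamma N$ examples.*

The theorem has the following consequences.

- *Choice of mechanism*: The learner in Corollary 1 may update its representation, select examples by their gradients, or store compressed models. It may also retrain offline on each task and revisit every past input. All of this together saves at most a factor $O(\Gamma)$.
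- *Size of the gap*: If $\mathcal F$ is star-shaped and $\rho$ is given by a seminorm, shrinking pairs shows that $\Lambda_{\mathcal F}(au)\le\sqrt a\,\Lambda_{\mathcal F}(u)$ for $a\ge1$. The two error bounds then differ by a factor $O(\sqrt d\,\ell^{7/2}/\delta)$.
- *Small drift*: If $\mathcal F$ is much wider than $\delta$, part (i) still applies to each subclass satisfying Assumption 2. The next result gives a local upper bound. It learns the center to accuracy $O(\delta)$ and then freezes its features.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold and $\lceil d\ell/\delta^2\rceil\le\min\{M,N/2\}$. Put $\mathcal F_h=\{f\in\mathcal F:\|f-h\|\le C\delta\}$. For every $\varepsilon>\sup_{h\in\mathcal F}\Lambda_{\mathcal F_h}(Cd\ell)$, some online learner with budget $O(M)$ has error at most $\varepsilon$ with probability at least $0.8$.*

We now describe the idea behind part (i). Duality produces a random difference $g=f'-f$ that every design measures poorly. This alone does not suffice, because a learner can detect $g$ within a long task and then store it.

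We therefore write the amount of $g$ in the stream as a binary number, with one block of tasks per digit and the least significant digit first. An increment of the first digit is too faint for the learner to adapt to it. A carry moves mass between adjacent blocks without changing the center. We hide each carry among many identically distributed decoy carries, which the learner cannot all remember. Counting from $0$ to $g$ then changes the law of the output very little.

## 5 EXAMPLES

In these examples $\rho(f,f')=\|f-f'\|$, so the squared error is the excess loss in equation 1.

**Example 5.1** (**Linear Models**). Suppose $\mathcal F$ lies in a linear space of dimension $p$. We may take $d\lesssim p\ell$. If $M\ge Cp\ell$, the projection onto this space gives $\Lambda_{\mathcal F}(u)\le\sqrt{u/N}$. Algorithm 1 then has error $O(\ell\sqrt{p/(nT)})$, the joint-training rate up to a logarithm. The right features are known in advance, so drift is harmless.

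**Example 5.2** (**Hierarchical Features**). Let $\mu$ be uniform on $\{-1,1\}^p$, let $1\le k\le p/2$, and put $b=\delta/(4k)$. Consider the staircase polynomials (Abbe et al., 2021)

$$\mathcal F=\Big\{\sum_{j=1}^k\beta_j\,x_{i_1}x_{i_2}\cdots x_{i_j}:\ i_1,\dots,i_k\in[p]\text{ distinct},\ \beta_j\in[b/2,b]\Big\}.$$

Each monomial is easy to find once the previous one is known. Put

$$D=\binom pk,\qquad N_{\rm eff}=M+N\min\{1,M/D\}.$$

**Corollary 2.** *For the staircase class, the following hold.*

*(i) If $T\ge4\ell$ and $M\ge Ck\log(pN)$, then*
$$\frac{\delta}{\sqrt k\,\ell^3\sqrt{N_{\rm eff}}}\ \lesssim\ \varepsilon^*(N,M)\ \lesssim\ \frac{k\log(pN)}{\sqrt{N_{\rm eff}}}.$$

*(ii) If all tasks equal $f$ and $N\ge Ck^3\delta^{-2}p\log p$, an online learner with $O(k\ell)$ bits has error $O(\sqrt{k/N})$ with probability at least $0.8$.*

*(iii) If $T=2$ and $M\ge Ck\log(pN)$, then $\varepsilon^*(N,M)\lesssim\sqrt k\,(k\log p/N)^{1/4}$.*

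For $N\le D$ we have $N_{\rm eff}\le2M$. In this range the whole stream is worth about as much as a buffer, however the memory is used. For $k=\lfloor p/2\rfloor$, the plateau extends to $N=D\ge2^p/(p+1)$. Beyond it, a learner with $M\le D$ effectively uses a fraction of about $M/D$ of the data.

Part (ii) shows that the loss is caused by drift. Part (iii) shows that a condition on $T$ is necessary in Theorem 1, so a two-task analysis would miss the plateau.

## REFERENCES

Abbe, Boix-Adserà, Brennan, Bresler, and Nagaraj. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.

Anonymous. Online continual learning under real concept drift: A statistical perspective. Manuscript, n.d.

Bar-Yossef, Jayram, Kumar, and Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Barnes, Han, and Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

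Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019.

Chen, Papadimitriou, and Peng. Memory bounds for continual learning. *FOCS*, 2022.

Donoho and Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

Duan and Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 2023.

Garg, Raz, and Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

Gonen, Lovett, and Moshkovitz. Towards a combinatorial characterization of bounded memory learning. arXiv:2002.03123, 2020.

Gribonval, Blanchard, Keriven, and Traonmilin. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning*, 2021.

Hosseini, Lovett, and Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

Jiang, Liu, and Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

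Joshi, Misiakiewicz, and Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

Kallaugher and Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.

Kasiviswanathan, Lee, Nissim, Raskhodnikova, and Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

Knoblauch, Husain, and Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

Li, Nguyen, and Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 2010.

Peng and Risteski. Continual learning: A feature extraction formalization, an efficient algorithm, and fundamental obstructions. arXiv:2203.14383, 2022.

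Pensia, Gupta, Verchand, Sharan, and Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2027.

Prabhu, Torr, and Dokania. GDumb: A simple approach that questions our progress in continual learning. *ECCV*, 2020.

Prabhu et al. RanDumb: Random representations outperform online continually learned representations. *NeurIPS*, 2024.

Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.

# A APPENDIX

The appendix states the limitations of the results and then proves them.

## A.1 LIMITATION

The thresholds in Theorem 1 differ by a factor $d/\delta^2$ and logarithms. We do not know the smallest possible overhead in Corollary 1. The results are statistical: finding a design and solving equation 3 may take exponential time, the design depends on $\mu$, and data-independent objects such as the frozen features are not charged to memory. The lower bound concerns worst-case drift that may leave $\mathcal F$. It does not apply when the tasks are promised to arrive in random order.

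## A.2 TECHNICAL PROOFS

Let $H$ be the Hellinger metric, normalized by $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le2$. It obeys data processing, $\mathrm{TV}\le H$, and $H^2\le\mathrm{KL}\le\chi^2$. If two joint laws share a marginal, their $H^2$ is the average of the conditional $H^2$. Information is measured in nats. For a uniform bit $V$, comparing both conditional laws with their mixture gives

$$H^2\big(\mathrm{law}(W\mid V=0),\mathrm{law}(W\mid V=1)\big)\le4I(V;W). \tag{4}$$

We also use Ky Fan's formula $\kappa_M(K)=\max\{\operatorname{tr}(PK):0\preceq P\preceq I,\ \operatorname{tr}P\le M\}$.

**Lemma 1.** *For $m\le N$ i.i.d. bounded random vectors $v_i$ in a Euclidean space,*
$$\mathbb E\Big\|\sum_iv_iv_i^\top\Big\|\lesssim m\|\mathbb Ev_1v_1^\top\|+\ell\,\mathbb E\max_i\|v_i\|^2.$$

*Proof of Lemma 1.* For fixed vectors and independent uniform signs $\sigma_i$, Rudelson's inequality (Rudelson, 1999; Oliveira, 2010), applied in their span, states that

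$$\mathbb E_\sigma\Big\|\sum_i\sigma_iv_iv_i^\top\Big\|\lesssim\sqrt{\log(2m)}\,\max_i\|v_i\|\,\Big\|\sum_iv_iv_i^\top\Big\|^{1/2}.$$

Let $a$ be the expectation to be bounded. Symmetrization and Cauchy–Schwarz give $a\le m\|\mathbb Ev_1v_1^\top\|+C(a\ell\,\mathbb E\max_i\|v_i\|^2)^{1/2}$. Solving for $a$ proves the claim. □

**Lemma 2.** *Let $g$ be a random function with finitely supported law $\pi$, and suppose $\mathbb E_\pi g(x)^2\le v_*$ for all $x$. Put $K=\mathbb E_\pi[g\otimes g]$. For $m\le N$ independent inputs $x_i\sim\mu$, let $G_{ij}=\mathbb E_\pi[g(x_i)g(x_j)]$. Then*
$$\mathbb E\,\kappa_M(G)\lesssim N\kappa_M(K)+Mv_*\ell.$$

*Proof of Lemma 2.* Let $\psi(x)\in L^2(\pi)$ be the map $g\mapsto g(x)$. Then $\|\psi(x)\|^2\le v_*$, and $G$ is the Gram matrix of the vectors $\psi(x_i)$. The operator $\mathbb E_x[\psi(x)\otimes\psi(x)]$ has the same nonzero eigenvalues as $K$. Let $\Pi$ project onto its top $M$ eigenvectors.

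Write $G=G_1+G_2$, where the two terms are the Gram matrices of $\Pi\psi(x_i)$ and $(I-\Pi)\psi(x_i)$. Then $\kappa_M(G)\le\operatorname{tr}G_1+M\|G_2\|$ and $\mathbb E\operatorname{tr}G_1=m\kappa_M(K)$. The $(M+1)$st eigenvalue of $K$ is at most $\kappa_M(K)/M$. Lemma 1 therefore gives $\mathbb E\|G_2\|\lesssim m\kappa_M(K)/M+\ell v_*$. □

**Lemma 3.** *Let $Y\in\{-1,1\}^m$ have independent coordinates with mean vector $\theta$. Let $W$ be a function of $Y$ taking at most $2^s$ values, with law $\nu_\theta$. For each $\theta\in[-7/8,7/8]^m$ there is a matrix $Q$ with $0\preceq Q\preceq5I$ and $\operatorname{tr}Q\le50s$ such that*
$$H(\nu_\theta,\nu_{\theta+\Delta})\le\sqrt{\Delta^\top Q\Delta}+5\|\Delta\|^2$$
*whenever $\|\Delta\|^2\le1/5$ and $\theta+\Delta\in[-1,1]^m$.*

*Proof of Lemma 3.* All expectations are under $\theta$. The variables $Z_i=(Y_i-\theta_i)/(1-\theta_i^2)$ are independent and centered, with variances at most $5$. The likelihood ratio of $Y$ is

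$$\prod_i(1+\Delta_iZ_i)=1+\Delta^\top Z+R.$$

Put $a=\sum_i\Delta_i^2\mathbb EZ_i^2\le5\|\Delta\|^2\le1$. Orthogonality of the products gives $\mathbb ER^2\le e^a-1-a\le a^2$.

Take $Q=\operatorname{Cov}(\mathbb E[Z\mid W])\preceq5I$. The likelihood ratio of $W$ is the conditional expectation of that of $Y$, so $H\le\sqrt{\chi^2}$ gives the claimed inequality. Finally, Pinsker's inequality and independence give

$$\operatorname{tr}Q\le25\sum_i\mathbb E\big(\mathbb E[Y_i\mid W]-\theta_i\big)^2\le50\sum_iI(Y_i;W)\le50s.\qquad\square$$

*Proof of Theorem 1(i).* Write $u=u_-$ and $s=M\ell$. Suppose, for a contradiction, that $2\varepsilon<\Lambda_{\mathcal F}(u)$ and that some learner with budget $M$ attains error $\varepsilon$ with probability at least $2/3$ on every admissible sequence.

**Step 1: A prior that is hard for every design.** Let $\mathcal G$ be the set of pairs $(f,f')\in\mathcal F^2$ with $\rho(f,f')>2\varepsilon$ and $M\|g\|^2\le2u$, where $g=f'-f$. Given a design $(P,r)$, apply equation 2 to the design $(P,(r+M/N)/2)$. This yields a pair in $\mathcal G$ with $N\|g\|_{P,r}^2\le2u$.

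The designs form a compact convex set, and $\|g\|_{P,r}^2$ is linear in $(P,r)$. By the minimax theorem, some finitely supported law $\pi$ on $\mathcal G$ satisfies

$$N\,\mathbb E_\pi\|g\|_{P,r}^2\le3u\quad\text{for every design}. \tag{5}$$

We may take $\pi$ invariant under swapping $f$ and $f'$, so that $g$ is symmetric. Assumption 2 gives $\|g\|_\infty\le3\sqrt u$.

Put $v(x)=\mathbb E_\pi g(x)^2$, $v_*=3u/M$ and $\mathcal X_0=\{x:v(x)>v_*\}$. If $\mu(\mathcal X_0)\ge M/N$, then $P=0$ and $r=M\mathbf 1_{\mathcal X_0}/(N\mu(\mathcal X_0))$ would violate equation 5. Hence $(0,\mathbf 1_{\mathcal X_0})$ is a design, and

$$N\,\mathbb E_\pi\|g\mathbf 1_{\mathcal X_0}\|^2\le3u. \tag{6}$$

Let $\tilde g=g\mathbf 1_{\mathcal X\setminus\mathcal X_0}$ and $K=\mathbb E[\tilde g\otimes\tilde g]$. Compression by an orthogonal projection does not increase $\kappa_M$. Equation 5 with $r=0$ therefore gives

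$$N\kappa_M(K)\le3u,\qquad\text{and by construction}\qquad\mathbb E\tilde g(x)^2\le v_*\ \text{ for all }x. \tag{7}$$

**Step 2: Decoys.** Divide the tasks into consecutive blocks $0,1,\dots,\ell$ of $\lfloor T/(2\ell+2)\rfloor$ tasks each, followed by a final block containing the rest. Let $w$ be the fraction of tasks in each numbered block, and $w_*$ the fraction in the final block. Then $1/w\le8\ell$, $(\ell+1)w\le1/2$ and $w_*\ge1/2$. Set

$$a_i=\frac{2^{i-\ell}}w,\qquad\gamma^2=\frac{\sqrt{c_0}\,\delta^2}{\ell},\qquad m_i=\Big\lfloor\frac{\gamma^2}{a_{i+1}^2v_*}\Big\rfloor.$$

For each $i\in\{0,\dots,\ell-1\}$ and $e\in\{0,1\}$, draw $m_i$ *decoys of type $(i,e)$*. A decoy consists of a direction $h$ distributed as $\tilde g$ and a uniform bit $U$. All these variables are independent of one another and of $(f,f')\sim\pi$. A decoy of type $(i,e)$ contributes

$$a_{i+1}(1-U)h\ \text{ to block }i,\qquad a_{i+1}(e+U)h\ \text{ to block }i+1. \tag{8}$$

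Let $\xi_i$ be the total contribution to block $i$. The two terms in equation 8 sum to $a_{i+1}(1+e)h$. Thus $\Xi=\sum_i\xi_i$ does not depend on the bits.

Given the bits, $\xi_i(x)$ is a sum of independent centered variables. Their total variance is at most $7\gamma^2$, and each is bounded by $2a_\ell\cdot3\sqrt u\le48\ell\sqrt u$. Since $\delta\ell\sqrt u\le\gamma^2$, Bernstein's inequality gives

$$\mathbb P\{|\xi_i(x)|>\delta/16\}\le2\exp\big(-\ell/(4096\sqrt{c_0})\big).$$

Let $B=\{x:\max_i|\xi_i(x)|>\delta/16\}$, and let $\mathcal E$ be the event that one of the $N$ inputs lies in $B$. For small enough $c_0$, a union bound gives

$$\mathbb P(\mathcal E)\le c_0/N^2. \tag{9}$$

**Step 3: The counter.** For $z\in\{0,1,2\}^{\{0,\dots,\ell\}}$, consider the experiment whose regression functions are

$$f_0+\xi_i+z_ia_i\tilde g\ \text{ in block }i,\qquad f_0+\frac{f-f_0-w\Xi}{w_*}\ \text{ in the final block}, \tag{10}$$

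each clipped to $[-7/8,7/8]$. Let $\mathcal Q_z$ be the joint law of $(f,f',\hat f)$ in this experiment.

Outside $B$, and for small $c_0$, the functions in the numbered blocks are within $\delta/8$ of $f_0$. The function in the final block is within $2(\delta/4+\delta/32)=9\delta/16$ of $f_0$. Clipping therefore has no effect outside $B$.

Start at $z=0$ and run a binary counter. An *increment* adds one to $z_0$. Whenever $z_i=2$, a *carry* replaces $(z_i,z_{i+1})=(2,e)$ by $(0,e+1)$. After $2^\ell$ increments and the resulting carries, the counter reaches $z^*=(0,\dots,0,1)$. There are $2^{\ell-i-1}$ carries at level $i$. At each of them, $e\in\{0,1\}$ and $z_0=\dots=z_{i-1}=0$.

**Step 4: The cost of the carries.** Consider a carry $z\to z'$ at level $i$ with $z_{i+1}=e$. Let an independent uniform bit $V$ select experiment $z$ when $V=0$ and experiment $z'$ when $V=1$. Let $W$ be the learner's state after block $i+1$.

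Denote the decoys of type $(i,e)$ by $(h_j,U_j)$, $j\in[m_i]$. Let $\Omega$ collect $\tilde g$, all decoy directions, the bits of all other types, the inputs and the learner's seed.

The regression functions after block $i+1$ are determined by $(\Omega,f)$ and are the same under $z$ and $z'$. In particular, they do not involve $V$ or the $U_j$. Data processing and equation 4 give

$$H^2(\mathcal Q_z,\mathcal Q_{z'})\le4I(V;W\mid\Omega,f,f')=4I(V;W\mid\Omega).$$

The equality holds because blocks $0,\dots,i+1$ depend on $(f,f')$ only through $\tilde g$.

Since the lower digits vanish, $\tilde g$ enters these blocks only as $a_{i+1}(1-V)\tilde g$ in block $i$ and as $a_{i+1}(e+V)\tilde g$ in block $i+1$. By equation 8, $(\tilde g,V)$ is exactly one more decoy of type $(i,e)$. The $m_i+1$ pairs $(\tilde g,V),(h_1,U_1),\dots,(h_{m_i},U_{m_i})$ are i.i.d., and the conditional law of $W$ is a symmetric function of them. Hence $I(V;W\mid\Omega)=I(U_j;W\mid\Omega)$ for all $j$. The bits are independent given $\Omega$, so

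$$(m_i+1)\,I(V;W\mid\Omega)\le I(V,U_1,\dots,U_{m_i};W\mid\Omega)\le s.$$

It follows that $H(\mathcal Q_z,\mathcal Q_{z'})\le2a_{i+1}\sqrt{sv_*}/\gamma$. Since $2^{\ell-i-1}a_{i+1}=1/w\le8\ell$, the total over all carries is at most

$$\frac{16\ell^2\sqrt{3u\ell}}{\gamma}=16\sqrt3\,c_0^{1/4}. \tag{11}$$

**Step 5: The cost of the increments.** Let $z$ and $z'$ agree except that $z_0=0$ and $z_0'\in\{1,2\}$. By the triangle inequality, an increment costs at most twice the largest distance between such experiments.

Condition on $(f,f')$, the decoys, the inputs and the seed. The experiments differ only in block $0$, so it suffices to compare the states after that block. Let $x_1,\dots,x_m$ be its inputs, and let $\theta$ be the vector of clipped values of $f_0+\xi_0$ at these inputs. Outside $\mathcal E$, the two vectors of label means are $\theta$ and $\theta+\Delta$, where

$$\Delta=z_0'a_0\big(\tilde g(x_j)\big)_{j\le m},\qquad\|\Delta\|^2\le36Na_0^2u\lesssim2^{-\ell}\ell^2u.$$

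For small $c_0$, Lemma 3 applies. Its matrix $Q$ depends only on the decoys, the inputs and the seed. In particular, $\tilde g$ is independent of $Q$ and the inputs jointly.

Let $G$ be the matrix of Lemma 2 for $\tilde g$. The matrix $Q/(50\ell)$ has norm at most $1$ and trace at most $M$. Ky Fan's formula, Lemma 2 and equation 7 give

$$\mathbb E\,\Delta^\top Q\Delta\le4a_0^2\,\mathbb E\operatorname{tr}(QG)\le200a_0^2\ell\,\mathbb E\kappa_M(G)\lesssim a_0^2\ell^2u.$$

On $\mathcal E$ we bound the conditional distance by $\sqrt2$. Minkowski's inequality and equation 9 yield

$$H(\mathcal Q_z,\mathcal Q_{z'})\lesssim2^{-\ell}\ell^2(\sqrt u+u)+\sqrt{c_0}/N.$$

There are $2^\ell\le2N$ increments, so their total cost is $O(\sqrt{c_0})$. Together with equation 11, this gives

$$H(\mathcal Q_0,\mathcal Q_{z^*})\lesssim c_0^{1/4}. \tag{12}$$

**Step 6: Admissible endpoints.** Define two random task sequences.

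- Sequence I uses equation 10 with $z=0$ outside $B$. On $B$, every task equals $f$.
- Sequence II uses equation 10 with $z=z^*$ outside $B$, with $g\mathbf 1_{\mathcal X_0}/w_*$ added in the final block. On $B$, every task equals $f'$.

The average of sequence I is $f$. Since $wa_\ell=1$, the average of sequence II is $f+\tilde g+g\mathbf 1_{\mathcal X_0}=f'$. For small $c_0$, all functions are within $3\delta/4$ of $f_0$ outside $B$. They therefore take values in $[-7/8,7/8]$ and are within $\delta$ of their center. Every realization of either sequence is admissible.

Let $\mathcal Q_{\rm I}$ and $\mathcal Q_{\rm II}$ be the resulting laws of $(f,f',\hat f)$. Changing the tasks on $B$ costs at most $\mathbb P(\mathcal E)$ in total variation. For signs with means $\theta,\theta'\in[-7/8,7/8]$, the KL divergence is at most $5(\theta-\theta')^2$. Since clipping is 1-Lipschitz, equation 6 shows that adding $g\mathbf 1_{\mathcal X_0}/w_*$ costs at most $60u$ in KL divergence. With equation 12, we obtain

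$$\mathrm{TV}(\mathcal Q_{\rm I},\mathcal Q_{\rm II})\le Cc_0^{1/4}<1/3$$

for small enough $c_0$.

However, the event $\{\rho(\hat f,f)\le\varepsilon\}$ has probability at least $2/3$ under $\mathcal Q_{\rm I}$. Because $\rho(f,f')>2\varepsilon$, it has probability at most $1/3$ under $\mathcal Q_{\rm II}$. This is a contradiction. □

**Lemma 4.** *Let $\ell\le d\le M\le2N$, and let $\mathcal N$ contain at most $e^d$ functions with values in $[-1,1]$. Run Algorithm 1 on $N$ independent examples with inputs from $\mu$ and arbitrary regression functions of average $\bar\eta$. For each fixed $f^\circ\in\mathcal N$, with probability at least $0.9$,*
$$N\|\hat f-f^\circ\|_{P,r}^2\lesssim d\ell+N\|\bar\eta-f^\circ\|^2.$$

*Proof of Lemma 4.* Put $\beta=\|\bar\eta-f^\circ\|$. Since $\mathbb E\langle\tau_x,P\tau_x\rangle=\operatorname{tr}P\le M$, we have $\mu(\mathcal X_1)\le M/N$. Thus $N\mathbb Er'\le2M$, and the buffer overflows with probability at most $0.01$. Also $0\preceq P'\preceq I$, $\operatorname{tr}P'\le M$, and $\langle\tau_x,P'\tau_x\rangle\le N$ for all $x$. Splitting $g=Jg+g\mathbf 1_{\mathcal X_1}$ gives

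$$\|g\|_{P,r}^2\le3\|g\|_{P',r'}^2. \tag{13}$$

Below, $g$ ranges over $h-f^\circ$ with $h\in\mathcal N$. Each of the following holds with probability at least $0.99$ over the features:

$$\|A\|\lesssim1,\qquad\|Ag\|^2\ge\tfrac12\langle g,P'g\rangle\ \text{ for all such }g,\qquad\mathbb E\big[\max_{i\le N}\|\phi(x_i)\|^2\mid\phi\big]\lesssim N.$$

The first follows from Markov's inequality and the standard Gaussian bound $\mathbb E\|A\|\le\|P'\|^{1/2}+\sqrt{\operatorname{tr}P'/q}\le2$. For the second, $q\|Ag\|^2$ is distributed as $\langle g,P'g\rangle\chi_q^2$, so the failure probability is at most $e^{d-q/16}$. For the third, use the same distributional identity with $\phi(x)=A\tau_x$. The expected maximum of $N$ variables with law $\chi^2_q$ is $O(q+\ell)=O(q)$, and Markov's inequality applies.

Fix such features. With probability at least $0.99$ no feature value is capped, and rounding then changes $S$ by at most $\sqrt q/N\lesssim N^{-1/2}$. Let $S_0$ be the sum without capping or rounding, so that $\mathbb ES_0=A\bar\eta$. Let $\mathcal V$ be the set of unit vectors $Ag/\|Ag\|$ with $Ag\ne0$. Symmetrization, the maximal inequality for sub-Gaussian variables and Lemma 1 give

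$$\mathbb E\max_{v\in\mathcal V}|v^\top(S_0-A\bar\eta)|\lesssim\frac{\sqrt d}N\,\mathbb E\Big\|\sum_i\phi(x_i)\phi(x_i)^\top\Big\|^{1/2}\lesssim\sqrt{\frac{d\ell}N}.$$

Outside a further event of probability $0.01$, we thus have $\max_{v\in\mathcal V}|v^\top(S-Af^\circ)|\lesssim\sqrt{d\ell/N}+\beta$. The penalty at $h$ then exceeds the penalty at $f^\circ$ by

$$N\|Ag\|^2-2N(Ag)^\top(S-Af^\circ)\ge\tfrac N4\langle g,P'g\rangle-C(d\ell+N\beta^2). \tag{14}$$

Let $R_i$ indicate that example $i$ is selected for the buffer. Without overflow, the excess buffer loss of $h$ is

$$\sum_iR_i\,g(x_i)\{g(x_i)-2(y_i-f^\circ(x_i))\}.$$

This sum has mean $N\mathbb E[r'g^2]-2N\mathbb E[r'g(\bar\eta-f^\circ)]\ge\frac N2\mathbb E[r'g^2]-2N\beta^2$. Its terms are independent and bounded by $12$, with total variance at most $36N\mathbb E[r'g^2]$. By Bernstein's inequality and a union bound, with probability at least $0.99$ it is at least

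$$\tfrac N4\mathbb E[r'g^2]-C(d+N\beta^2)\quad\text{for all }h\in\mathcal N. \tag{15}$$

At $h=\hat f$ the total excess objective is nonpositive. Adding equations 14 and 15 and applying equation 13 proves the bound. The failure probabilities sum to less than $0.1$. □

*Proof of Theorem 1(ii).* Choose a design for which the supremum in equation 2 at $u_+$ is at most $\varepsilon$. Apply Lemma 4 with $f^\circ\in\mathcal N$ within $N^{-1/2}$ of $f=\bar\eta$. Since $\|\cdot\|_{P,r}^2\le2\|\cdot\|^2$, the triangle inequality gives $N\|\hat f-f\|_{P,r}^2\le C_0d\ell$. Hence $\rho(\hat f,f)\le\varepsilon$. □

*Proof of Corollary 1.* Theorem 1(i) gives $\Lambda_{\mathcal F}(u_-)\le2\varepsilon$. For finite $\mathcal F$, the supremum in equation 2 takes finitely many values, so some design attains the infimum. It remains a design when $(N,M)$ is replaced by $(\Gamma N,\Gamma M)$.

Put $\ell'=\lceil\log_2(\Gamma N)\rceil$ and $d'=\ell'+\log|\mathcal F|$. Choose $\Gamma$ of the stated size such that $\Gamma u_-\ge C_0d'\ell'$, which also ensures $\Gamma M\ge d'$. Lemma 4 with $\mathcal N=\mathcal F$ and $f^\circ=f$ gives $\Gamma N\|\hat f-f\|_{P,r}^2\le\Gamma u_-$. Hence $\rho(\hat f,f)\le2\varepsilon$. □

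*Proof of Proposition 1.* Store the first $n_0=\lceil d\ell/\delta^2\rceil$ examples, and let $h$ be their least-squares fit in $\mathcal N$. Their average regression function is within $\delta$ of $f$. Lemma 4, with sample size and budget $n_0$, $P=0$ and $r=1$, gives $f\in\mathcal F_h$ with probability at least $0.9$. The index of $h$ takes $O(d)$ bits.

Condition on such an $h$. The class $\mathcal F_h$ contains a $2N^{-1/2}$-net of size at most $e^d$. Run Algorithm 1 on the remaining examples with this net and a design whose supremum in equation 2, for $\mathcal F_h$ at level $Cd\ell$, is at most $\varepsilon$. There are at least $N/2$ such examples. Their average regression function $\bar\eta'$ satisfies $\|\bar\eta'-f\|\le2n_0\delta/N$, so $N\|\bar\eta'-f\|^2\le2n_0\delta^2\lesssim d\ell$. The proof of Theorem 1(ii) now applies. □

*Proof of Corollary 2.* Write $\chi_E(x)=\prod_{i\in E}x_i$. These functions are orthonormal. A difference $g$ of two staircases has at most $2k$ monomials, so $\|g\|_\infty\le\sqrt{2k}\|g\|$. Assumption 2 therefore holds with $f_0=0$ when $M\ge2k$. Gridding the coefficients gives a net $\mathcal N$ with $d\lesssim k\log(pN)$.

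(i) For any design, some set $E$ of size $k$ has $\langle\chi_E,P\chi_E\rangle\le\min\{1,M/D\}$. Thus $N\|\chi_E\|_{P,r}^2\le N_{\rm eff}$. Take two staircases that differ only in the coefficient of their last monomial $\chi_E$. This gives

$$\Lambda_{\mathcal F}(u)\ge\min\{b/2,\sqrt{u/N_{\rm eff}}\}.$$

Theorem 1(i) and $N_{\rm eff}\ge k$ yield the lower bound.

For the upper bound, let $\Pi$ project onto the monomials of degrees $1,\dots,k$, of which there are at most $kD$. The design $P=\min\{1,M/(kD)\}\Pi$, $r=M/N$ gives $\Lambda_{\mathcal F}(u)\le\sqrt{ku/N_{\rm eff}}$. Apply Theorem 1(ii), with $M$ reduced by a constant factor so that the algorithm fits the budget.

(ii) Suppose $E=\{i_1,\dots,i_{j-1}\}$ has been found. For each $i\notin E$ in turn, average $y\chi_{E\cup\{i\}}(x)$ over $\lceil Cb^{-2}\log p\rceil$ fresh examples. The expectation is at least $b/2$ for $i=i_j$ and is zero otherwise. By Hoeffding's inequality, thresholding at $b/4$ finds all $k$ indices with probability at least $0.9$, using at most $N/2$ examples.

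Estimate the $k$ coefficients by running averages over the remaining examples. The expected squared error is at most $2k/N$, and Markov's inequality gives the claim. Since $p\le N$, the indices and counters take $O(k\ell)$ bits.

(iii) Let $\theta(h)$ be the vector of coefficients of $h$ on the monomials of degree at most $k$. Let $\hat\theta_t$ be the empirical estimate of $\theta(\eta_t)$. With probability at least $0.95$, both tasks satisfy

$$\|\hat\theta_t-\theta(\eta_t)\|_\infty\le\nu:=C\sqrt{k\log p/N}.$$

We may assume $\nu\le1$, since otherwise the claim is trivial. Let $\Psi$ be coordinatewise soft thresholding at $\lambda=10\sqrt\nu$, and put $v_h=\Psi(\hat\theta_1)-\Psi(2\theta(h)-\hat\theta_2)$ for $h\in\mathcal N$.

For the net point $f^\circ$ nearest to $f$, the two arguments of $\Psi$ are coordinatewise within $\nu$ and $3\nu$ of $\theta(\eta_1)$. Both images vanish wherever $|\theta(\eta_1)|\le\lambda/2$. By Parseval's identity, at most $4/\lambda^2$ coordinates remain. Hence $\|v_{f^\circ}\|\le8\nu/\lambda=0.08\lambda$. On the other hand, $\Psi$ moves each coordinate by at most $\lambda$. Thus $\|\theta(h)-\theta(f)\|_\infty\ge2\lambda$ implies $\|v_h\|\ge2\lambda-2\nu\ge\lambda$.

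By the Johnson–Lindenstrauss lemma, a normalized random sign matrix $L$ with $O(d)$ rows preserves all the norms $\|v_h\|$ within a factor of two with probability at least $0.95$. After the first task, store $L\Psi(\hat\theta_1)$ to Euclidean accuracy $1/N\le\lambda/10$. This takes $O(\ell)$ bits per entry. After the second task, use the stored vector to evaluate $\|Lv_h\|$, and output the minimizing $h\in\mathcal N$.

The computed value is at most $0.26\lambda$ at $f^\circ$, and at least $0.4\lambda$ whenever $\|\theta(h)-\theta(f)\|_\infty\ge2\lambda$. Since $\hat f-f$ has at most $2k$ monomials, $\|\hat f-f\|\le2\lambda\sqrt{2k}$, as required. □
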